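# Adversarial Regularizers Across Noise Levels

Claude

*Autonomous unpublished manuscript*

## Abstract

An adversarial regularizer is trained at one noise level and may then be used at others. We ask for which image distributions a single regularizer stays optimal as the noise level varies. If the images have a density, the regularizer must be the distance to the mean image, the forward operator must be injective, and the clean measurements must be isotropic. For images on a compact set, the method is usually justified by a projection assumption, which is read as a low-noise condition. We show that if this assumption holds on an interval of noise levels, then it holds at every level and the images lie on a sphere, whatever the linear forward operator. For denoising, we classify the closed curves and hypersurfaces that admit one regularizer for all small noise levels. All of them are group orbits, but in dimension 16 there is a data manifold of codimension two that admits one and is not an orbit.

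## 1 Introduction

Variational regularization recovers an image by minimizing the sum of a data term and a regularization functional. Classically, the functional describes the images, and the noise level enters only through a weight $\lambda$. Lunz, Öktem and Schönlieb [11] proposed to learn the functional as a Wasserstein critic that separates clean images from unregularized reconstructions. One advantage they name is that a new noise level calls only for a new $\lambda$.

The training loss, however, depends on the noise level, and the distributional guarantees of [11] concern a critic that is optimal for this loss. Under a projection assumption, [11] shows that the distance to the data manifold is such a critic, and interprets the assumption as a condition of low noise. On that reading, one regularizer serves all small noise levels. This suggests a question that does not seem to have been asked: *for which image distributions is a single regularizer optimal over a range of noise levels?*

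We obtain the following results.

1. We answer the question for every distribution with a density and a finite first moment, and for every linear forward operator. The only regularizer that can occur is the distance to the mean image (Theorem 1).
2. For arbitrary compact data sets and operators, the projection assumption on an interval of noise levels forces the images onto a sphere (Theorem 2).
3. On a connected smooth data manifold, with an injective operator, the distance function is the only candidate for all small noise levels. For denoising we classify the curves and hypersurfaces on which it succeeds (Theorems 3 and 4).
4. We give examples without a transitive symmetry group. We also show that concentration of measure allows approximate optimality over a range of levels (Sections 4 and 5).

For finite data sets and manifolds of intermediate dimension we obtain necessary conditions and examples, but no classification.

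## 2 Background

### 2.1 Adversarial regularizers

Let $N\ge2$, and let $X\sim\mathbb P_r$ be a random image in $\mathbb R^N$ with finite first moment and mean $m$. The measurement is $AX+\sigma e$, where $A\ne0$ is linear and $e$ is an independent standard Gaussian vector. Applying the Moore–Penrose inverse gives the unregularized reconstruction

$$Y_\sigma=\Pi X+\sigma\xi .$$

Here $\Pi$ is the orthogonal projection onto $V=(\ker A)^\perp$, and $\xi=A^\dagger e$ is a nondegenerate centred Gaussian vector in $V$. We write $\mathbb P_\sigma$ for the law of $Y_\sigma$. Denoising is the case $A=I$.

A function $\Psi$ is *optimal at level $\sigma$* if it maximizes

$$J_\sigma(\Psi)=\mathbb E\Psi(Y_\sigma)-\mathbb E\Psi(X)$$

among 1-Lipschitz functions. This is the perfectly trained regularizer of [11], and the maximum is the Wasserstein distance $\operatorname{Wass}(\mathbb P_r,\mathbb P_\sigma)$. By Kantorovich duality [20, Theorem 5.10], a maximizer exists. Moreover, a 1-Lipschitz $\Psi$ is optimal if and only if some coupling $(X,Y)$ of $\mathbb P_r$ and $\mathbb P_\sigma$ satisfies

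$$\Psi(Y)-\Psi(X)=\|Y-X\|\quad\text{a.s.}\tag{1}$$

### 2.2 The projection assumption

Suppose $\mathbb P_r$ is carried by a compact set $\mathcal M$, with distance function $d_{\mathcal M}$ and nearest point projection $P_{\mathcal M}$. The projection assumption at level $\sigma$ is

$$(P_{\mathcal M})_\#\mathbb P_\sigma=\mathbb P_r.\tag{2}$$

It implies that $d_{\mathcal M}$ is optimal [11, Theorem 2]. For injective $A$ the converse follows from (1), because almost every point has a unique nearest point. This description of the critic is used in [7, 16, 19], and the lecture notes [18] call (2) the low noise assumption.

### 2.3 Optimal critics and rigidity

Optimal critics for a fixed pair of distributions have been studied within spectral models [1] and among gauges of star bodies [9]. Milne, Bilocq and Nachman [13] use transport rays [4] to show that a critic determines the transport map when the data have codimension at least two. Closest to our question, Liu [10] shows that for a compactly supported prior other than a point mass, no regularizer $R$ gives the posterior means at two noise variances $s,t$ as proximal points of $sR$ and $tR$. That result concerns a different notion of optimality, and its analogue for critics is false (Section 5).

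Our strategy of using both long and short times of the heat flow follows work on stationary isothermic surfaces [12]. Theorem 2 resembles the fact that compactly supported uniformly distributed measures lie on spheres [8]. Its proof uses a qualitative form of the strong convexity of the Kantorovich functional [3], which we derive directly.

## 3 Transferring a regularization functional

Call $\Psi$ *transferable* if it is optimal at infinitely many levels in some compact subinterval of $(0,\infty)$. Optimality on any interval, however short, implies this.

### 3.1 Critics at several noise levels

Condition (1) forces certain statistics to have the same law for clean and noisy images. The first lemma extends such identities to arbitrarily large noise, where the second lemma applies.

**Lemma 1.** *Let $L$ be a Borel map from $V$ to a Euclidean space. If $L(Y_\sigma)$ has the same law for infinitely many $\sigma$ in a compact subinterval of $(0,\infty)$, then it has this law for all $\sigma>0$.*

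*Proof.* For bounded Borel $\phi$, the number $\mathbb E\phi(L(Y_\sigma))$ is the integral of the bounded function $z\mapsto\mathbb E\phi(L(\Pi X+z))$ against the density of $\sigma\xi$. As a function of $\sigma^{-2}$ it extends holomorphically to the right half-plane. Apply the identity theorem. ∎

**Lemma 2.** *If $\Pi m=0$, the total variation distance between $Y_\sigma$ and $\sigma\xi$ is $o(1/\sigma)$ as $\sigma\to\infty$.*

*Proof.* The density $\varphi$ of $\xi$ satisfies

$$\|\varphi(\cdot-v)-\varphi+\langle v,\nabla\varphi\rangle\|_{L^1}\le C\min(\|v\|,\|v\|^2).$$

Put $v=\Pi X/\sigma$ and take expectations. The linear term vanishes, and $\mathbb E\min(\|X\|,\|X\|^2/\sigma)\to0$ by dominated convergence. ∎

The third lemma detects isotropy. We write $\hat x=x/\|x\|$ for the direction of $x$.

**Lemma 3.** *Let $U$ be an integrable random vector in $\mathbb R^N\setminus\{0\}$, and let $Z$ be an independent standard Gaussian vector. If the law of the direction of $U+\sigma Z$ does not depend on $\sigma>0$, then the law of $U$ is rotation invariant.*

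*Proof.* Letting $\sigma\to\infty$ shows that this direction is uniform. Let $H$ be a spherical harmonic of positive degree. For a unit vector $\theta$, the direction of $\rho\theta+Z$ has a density that depends only on the angle to $\theta$. By the Funk–Hecke formula, the mean of $H$ under this density is $\alpha(\rho)H(\theta)$ for some function $\alpha$. Evaluating where $|H|$ is largest shows that $|\alpha(\rho)|\le\min(1,C\rho)$, and that $\alpha(\rho)\to1$ as $\rho\to\infty$.

The hypothesis gives $\mathbb E[H(\hat U)\alpha(\|U\|/\sigma)]=0$ for all $\sigma$. Multiply by $\sigma^{s-1}$ and integrate. For $0<\operatorname{Re}s<1$, Fubini's theorem yields

$$\mathbb E\big[H(\hat U)\|U\|^s\big]\cdot\int_0^\infty\rho^{-s-1}\alpha(\rho)\,d\rho=0 .$$

Both factors are holomorphic in the strip, and the second tends to infinity as $s\downarrow0$. So the first vanishes in the strip and, by continuity, on the imaginary axis. Hence $\mathbb E[H(\hat U)e^{it\log\|U\|}]=0$ for all real $t$ and all such $H$. This means that $\hat U$ is uniform and independent of $\|U\|$. ∎

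### 3.2 Analysis for distributions with a density

Here we show that a transferable regularizer contains no information about the images beyond their mean. Put $B=(A^*A)^{1/2}$.

**Theorem 1.** *Let $\mathbb P_r$ have a Lebesgue density.*

*(i) If $A$ is not injective, no function is optimal at two different levels.*

*(ii) If $A$ is injective and $\Psi$ is transferable, then $\Psi(x)=\|x-m\|+\mathrm{const}$, and the law of $B(X-m)$ is rotation invariant.*

*(iii) Conversely, let $A$ be injective and let this law be rotation invariant. Then $\|x-m\|$ is optimal at level $\sigma$ if and only if $\|B(Y_\sigma-m)\|$ stochastically dominates $\|B(X-m)\|$. This holds for every $\sigma$ if the density is a nonincreasing function of $\|B(x-m)\|$.*

*Proof.* Suppose (1) holds at a pair $X\ne Y$. Then $\Psi$ increases at unit rate along the segment from $X$ to $Y$. At either endpoint, its gradient therefore equals $(Y-X)/\|Y-X\|$ if it exists.

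(i) Almost surely $X\notin V$ and $\Psi$ is differentiable at $X$. So $Y$ is the unique point where the line $X+\mathbb R\nabla\Psi(X)$ meets $V$. Thus $\Psi$ and $\mathbb P_r$ determine $\mathbb P_\sigma$. Different levels give different $\mathbb P_\sigma$, as their characteristic functions show.

(ii) We may assume $m=0$ and $\Psi(0)=0$.

*Step 1: conserved quantities.* Where $\Psi$ is differentiable, set

$$n(x)=\nabla\Psi(x),\qquad h(x)=\langle x,n(x)\rangle-\Psi(x),\qquad w(x)=x-\langle x,n(x)\rangle n(x).$$

Both marginals in (1) have densities. By the observation above, $(n,h,w)$ almost surely takes the same value at $X$ and at $Y$. Lemma 1 then gives

$$\text{the law of }(n,h,w)(Y_\sigma)\text{ is the same for all }\sigma>0.\tag{3}$$

*Step 2: behaviour at infinity.* We have $\|y\|-\|w(y)\|\le\|y\|\,\|n(y)\|^2$. As $\sigma\to\infty$, the norm $\|Y_\sigma\|$ tends to infinity in probability, while the laws in (3) stay fixed. Hence $\|n\|=1$ almost everywhere, and

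$$\langle y,n(y)\rangle^2=\|y\|^2-\|w(y)\|^2.\tag{4}$$

It follows that $|\Psi(Y_\sigma)|-\|Y_\sigma\|$ is bounded in probability.

Along some sequence $\sigma_j\to\infty$, the 1-Lipschitz functions $\Psi(\sigma_jz)/\sigma_j$ converge locally uniformly to a function $\Psi_\infty$. Since $Y_\sigma/\sigma\to\xi$, we get $|\Psi_\infty(z)|=\|z\|$. As $\mathbb R^N\setminus\{0\}$ is connected, $\Psi_\infty=\pm\|\cdot\|$.

In the case of the plus sign we shall deduce $\Psi=\|\cdot\|$ from (3) alone. Property (3) also holds for $-\Psi$, so the minus sign would give $\Psi=-\|\cdot\|$. That function is not optimal, because $J_\sigma(-\|\cdot\|)\le0$ by Jensen's inequality. We may therefore assume the plus sign. Then $\langle Y_{\sigma_j},n(Y_{\sigma_j})\rangle>0$ with probability tending to one.

*Step 3: the gradient is radial.* Define

$$\delta(y)=\|y\|-\langle y,n(y)\rangle,\qquad b(y)=\lim_{t\to\infty}\big(t\|y\|-\Psi(ty)\big)\in[0,\infty].$$

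The expression in the limit is nondecreasing in $t$, and $b(y)$ depends only on $\hat y$. By (4), $\delta(y)\ge\|w(y)\|^2/(2\|y\|)$, and $\delta(Y_{\sigma_j})\to0$ in probability. Furthermore,

$$h(y)+\delta(y)=\|y\|-\Psi(y)\le b(y).\tag{5}$$

Let $f=\arctan$, with $f(\infty)=\pi/2$. By Lemma 2 and monotone convergence,

$$\mathbb Ef\big(\|Y_\sigma\|-\Psi(Y_\sigma)\big)\to\mathbb Ef(b(\xi)).$$

The number $\mathbb Ef(h(Y_\sigma))$ is constant in $\sigma$. Passing to the limit along $\sigma_j$ in the equality in (5) shows that it equals $\mathbb Ef(b(\xi))$. Since $b$ is invariant under scaling, Lemma 2 also gives $\mathbb Ef(b(Y_\sigma))=\mathbb Ef(b(\xi))+o(1/\sigma)$. The inequality in (5) now implies

$$\mathbb E\left[f\Big(h(Y_\sigma)+\frac{\|w(Y_\sigma)\|^2}{2\|Y_\sigma\|}\Big)-f\big(h(Y_\sigma)\big)\right]=o(1/\sigma).\tag{6}$$

Suppose $w\neq0$ on a set of positive measure. By (3) there is $K$ such that, for every $\sigma\ge1$, the event

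$$|h(Y_\sigma)|\le K,\qquad\|w(Y_\sigma)\|^2\ge1/K,\qquad\|Y_\sigma\|\le K\sigma$$

has probability at least $1/K$. The integrand in (6) is nonnegative, and on this event it is at least $c/\sigma$ with $c=c(K)>0$. This contradicts (6). So $w=0$ almost everywhere.

*Step 4: conclusion.* The derivatives of $\Psi$ tangent to centred spheres vanish, so $\Psi$ is radial and $b$ is constant. From $h\le b$ and $\mathbb Ef(h(Y_\sigma))=f(b)$ we get $h=b$ almost everywhere. Then (5) gives $\delta=0$. Thus $n(x)=\hat x$ and $\Psi=\|\cdot\|$.

By (3), the law of the direction of $Y_\sigma$ does not depend on $\sigma$. The same is then true of $BY_\sigma=BX+\sigma B\xi$. Since $B\xi$ is standard Gaussian, Lemma 3 applies.

(iii) Take $m=0$. For the norm, (1) says that $X$ and $Y$ have the same direction and $\|BY\|\ge\|BX\|$. Both $BX$ and $BY_\sigma$ have a uniform direction independent of their length. Such a coupling therefore exists exactly under the stated domination.

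For a radially nonincreasing density, the centred ball has the largest mass among balls of a given radius. Conditioning on the noise gives $\mathbb P(\|BY_\sigma\|\le t)\le\mathbb P(\|BX\|\le t)$ for all $t$. ∎

**Remark 1.** In (ii), the density only ensures that $\Psi$ is differentiable $\mathbb P_r$-almost everywhere. For injective $A$ and arbitrary $\mathbb P_r$, any other transferable regularizer must be nondifferentiable on a set of images of positive probability.

**Remark 2 (Finitely many levels).** No finite set of levels $\sigma_1,\dots,\sigma_k$ forces isotropy. For denoising, add $\varepsilon a(\|x\|)H(\hat x)$ to the standard Gaussian density, with $H$ and $\alpha$ as in Lemma 3. Choose $0\ne a\in C_c^\infty(1,2)$ orthogonal to $r^{N-1}$ and to every $r^{N-1}\alpha(r/\sigma_i)$. The direction is then uniform under $\mathbb P_r$ and under each $\mathbb P_{\sigma_i}$.

Given the direction, the distribution functions of the clean and noisy radii differ by $\mathbb P(t/\sqrt{1+\sigma_i^2}<\|Z\|\le t)$ plus $\varepsilon$ times a remainder. The remainder is $O(t^N)$ at zero and at most $\exp(-(1+o(1))t^2/(2\sigma_i^2))$ at infinity, so it is bounded by a multiple of the first term. For small $\varepsilon$ the difference is positive, and the norm is optimal at all $k$ levels.

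### 3.3 Analysis under the projection assumption

Remark 1 leaves room for $d_{\mathcal M}$, which typically has a kink on the data. The next theorem needs no regularity of $\mathcal M$ and no injectivity of $A$.

**Theorem 2.** *Let $\mathbb P_r$ be carried by a compact set $\mathcal M$, and let $d_{\mathcal M}$ be transferable. Then $d_{\mathcal M}$ is optimal at every level, and $\|X-\Pi m\|$ is almost surely constant. If $A$ is injective, then $\mathcal M$ is the support of $\mathbb P_r$ and lies on a sphere centred at $m$.*

*Proof.* After a translation within $V$ we have $\Pi m=0$. For $z\in V$ and $t\in\mathbb R$, define

$$F(z,t)=\max_{p\in\mathcal M}\Big(\langle z,p\rangle-\frac t2\|p\|^2\Big),\qquad G=F(\cdot,1).$$

The function $F$ is convex, Lipschitz and positively homogeneous. The maximizers for $G(y)$ are the points of $\mathcal M$ nearest to $y$. If $G$ is differentiable at $y$, each of them satisfies

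$$\Pi p=\nabla G(y),\qquad\tfrac12\|p\|^2=q(y):=\langle y,\nabla G(y)\rangle-G(y).$$

Conversely, any $p\in\mathcal M$ satisfying these two equations attains the maximum. By (1), $d_{\mathcal M}$ is therefore optimal at level $\sigma$ exactly when

$$(\nabla G,q)(Y_\sigma)\ \text{ has the law of }\ \big(\Pi X,\tfrac12\|X\|^2\big).\tag{7}$$

Lemma 1 extends (7) to all levels.

Let $Q(z,t)=-\partial_t^+F(z,t)$, where $\partial_t^+$ is the right derivative. This function is bounded, and it is nonincreasing and right-continuous in $t$. For each $t>0$, homogeneity gives $Q(z,t)=q(z/t)$ for almost every $z$. Hence (7) and Lemma 2, with $t=1/\sigma$, give

$$\tfrac12\mathbb E\|X\|^2=\mathbb EQ(\xi,t)+o(t).$$

Letting $t\downarrow0$ identifies the left side with $\mathbb EQ(\xi,0)$, so

$$\mathbb E\big[Q(\xi,0)-Q(\xi,t)\big]=o(t).\tag{8}$$

We now show that $Q(\cdot,0)$ is constant. Take nonnegative $\chi\in C_c^\infty(V)$ and $\beta\in C_c^\infty(0,1)$ with $\int\beta=1$, and put $\zeta_\varepsilon(z,t)=\chi(z)\beta(t/\varepsilon)/\varepsilon$. The distributional Hessian of $F$ is positive semidefinite. For each coordinate $z_i$ we therefore have

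$$\langle\partial_i\partial_tF,\zeta_\varepsilon\rangle^2\le\langle\partial_i^2F,\zeta_\varepsilon\rangle\,\langle\partial_t^2F,\zeta_\varepsilon\rangle .$$

The first factor on the right equals $\iint F\,\partial_i^2\zeta_\varepsilon$, which stays bounded as $\varepsilon\to0$. The second is at most

$$\frac{\max\beta}{\varepsilon}\int\chi(z)\big(Q(z,0)-Q(z,\varepsilon)\big)\,dz .$$

This tends to zero by (8), because the integrand is nonnegative and $\chi$ is bounded by a multiple of the density of $\xi$. The left side tends to $\big(\int Q(z,0)\,\partial_i\chi(z)\,dz\big)^2$.

Nonnegative test functions span $C_c^\infty(V)$. Thus $Q(\cdot,0)$ has zero distributional gradient and equals a constant almost everywhere. By Lemma 2, $q(Y_\sigma)$ converges in law to this constant. By (7), $\|X\|$ is constant.

Finally, let $A$ be injective. A ball of radius $r$ about $p\in\mathcal M$ has positive $\mathbb P_\sigma$-mass and is projected into the ball of radius $2r$ about $p$. By (2), $p$ lies in the support of $\mathbb P_r$. ∎

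Lemma 1, applied to $P_{\mathcal M}$, also shows that (2) itself passes from an interval to all levels. So the projection assumption is never a property of low noise alone.

**Remark 3 (Undersampling).** Suppose, in Theorem 2, that $\mathcal M$ is a connected smooth manifold and is the support of $\mathbb P_r$. Then all images have the same energy in $\ker A$. To see this, compare $d_{\mathcal M}$ with the critic $-\|(I-\Pi)x\|$ and let $\sigma\to0$. This gives $\mathbb Ed_{\mathcal M}(\Pi X)\ge\mathbb E\|(I-\Pi)X\|$, so every $x\in\mathcal M$ is a nearest point to $\Pi x$. Hence $(I-\Pi)x$ is normal to $\mathcal M$ at $x$, and its norm is constant along $\mathcal M$.

### 3.4 Analysis on smooth data manifolds

We return to arbitrary regularizers and now also use the limit $\sigma\to0$.

**Assumption 1.** The operator $A$ is injective. The set $\mathcal M$ is a compact connected smooth submanifold without boundary, with $1\le\dim\mathcal M<N$. The measure $\mathbb P_r$ has an almost everywhere positive density with respect to volume on $\mathcal M$.

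**Theorem 3.** *Let $\Psi$ be optimal at all sufficiently small levels.*

*(i) Under Assumption 1, $\Psi=d_{\mathcal M}+\mathrm{const}$, identity (2) holds at every level, and $\mathcal M$ lies on a sphere centred at $m$. For denoising, $\mathbb P_r$ is also uniform on $\mathcal M$.*

*(ii) For denoising, the same conclusions hold if $\mathbb P_r$ has finite support $\mathcal M$.*

*Proof.* We prove (i) here and (ii) in Appendix B. Let $u=\Psi|_{\mathcal M}$, and let $x$ be a point where $u$ is differentiable. Write $z^\perp$ for the component of $z$ normal to $\mathcal M$ at $x$. Since $\Psi(y)\le u(p)+\|y-p\|$ for all $p\in\mathcal M$,

$$\limsup_{\sigma\to0}\frac{\Psi(x+\sigma z)-\Psi(x)}{\sigma}\le\inf_{v\in T_x\mathcal M}\big(\langle\nabla u,v\rangle+\|z-v\|\big)=\langle\nabla u,z\rangle+\sqrt{1-\|\nabla u\|^2}\,\|z^\perp\|.$$

Also $d_{\mathcal M}(x+\sigma z)/\sigma\to\|z^\perp\|$. Both quotients are bounded by $\|z\|$. Dividing $J_\sigma(\Psi)\ge J_\sigma(d_{\mathcal M})$ by $\sigma$ and using Fatou's lemma gives

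$$\mathbb E\Big[\sqrt{1-\|\nabla u(X)\|^2}\,\|\xi^\perp\|\Big]\ge\mathbb E\|\xi^\perp\|.$$

So $\nabla u=0$ almost everywhere, and $u$ equals a constant $c$. Then $\Psi\le c+d_{\mathcal M}$. Optimality forces equality, because $\mathbb P_\sigma$ has full support. Theorem 2 now applies.

For denoising, let $\phi$ be smooth on $\mathcal M$. Near $\mathcal M$, the function $\phi\circ P_{\mathcal M}$ is smooth and constant along normals. Its Euclidean Laplacian on $\mathcal M$ is therefore $\Delta_{\mathcal M}\phi$, as in the closest point method [17]. Taylor expansion of (2) gives

$$0=\frac{\sigma^2}2\int\Delta_{\mathcal M}\phi\,d\mathb P_r+O(\sigma^3).$$

Every smooth function with zero volume average has the form $\Delta_{\mathcal M}\phi$. Hence $\mathbb P_r$ is uniform. ∎

Being uniform and spherical is far from sufficient, as the case of curves shows.

**Theorem 4.** *Make Assumption 1, and consider the property that some regularizer is optimal at all sufficiently small levels.*

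*(i) If $\dim\mathcal M=N-1$, it holds if and only if $\mathcal M$ is a round sphere, $\mathbb P_r$ is uniform, and $A^*A$ is a multiple of the identity.*

*(ii) If $\dim\mathcal M=1$, it implies that $\mathbb P_r$ is uniform and $\mathcal M=\{m+e^{s\Omega}x_0:s\in\mathbb R\}$ for some $x_0$ and some skew-symmetric $\Omega$. For denoising, these conditions are also sufficient.*

*Proof.* Sufficiency follows from Proposition 1 below. For necessity take $m=0$. By Theorem 3, (2) holds at every level.

(i) A closed hypersurface of $\mathbb R^N$ contained in a sphere is the whole sphere. So (2) says that the direction of $Y_\sigma$ has a fixed law. By Lemma 3, the law of $BX$ is rotation invariant. Its support is the ellipsoid $B\mathcal M$. Hence $B$ is scalar and $\mathbb P_r$ is uniform.

(ii) *Step 1: uniformity.* Let $\gamma$ be an arc length parametrization, with period $\ell$. For $\|z\|<\delta$, with $\delta$ small, the point nearest to $\gamma(s)+z$ is $\gamma(\pi(s,z))$. Here $\pi$ is smooth, $\pi(s,0)=s$, and

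$$\langle\gamma(s)+z-\gamma(\pi),\gamma'(\pi)\rangle=0.\tag{9}$$

Expanding (9) gives

$$\pi=s+\langle z,\gamma'(s)\rangle\big(1+\langle z,\gamma''(s)\rangle\big)+O(\|z\|^3).$$

Put $v(s)=\mathbb E\langle\xi,\gamma'(s)\rangle^2>0$. The term of order $\sigma^2$ in (2) reads $\int(v\phi')'\,d\mathbb P_r=0$ for all smooth periodic $\phi$. Every smooth periodic function with zero average has the form $(v\phi')'$, so $\mathbb P_r$ is uniform.

*Step 2: balance of mass.* For $q\in\mathbb R$, let $\tau_q$ be the local inverse at zero of

$$x_q(t)=\langle\gamma(q+t)-\gamma(q),\gamma'(q)\rangle .$$

After shrinking $\delta$, the map $s\mapsto\pi(s,z)$ is an increasing diffeomorphism that commutes with translation by $\ell$. By (9), its inverse is $q\mapsto q+\tau_q(-\langle z,\gamma'(q)\rangle)$. Define

$$\mathcal F_\sigma(q)=\mathbb E\big[\tau_q(-\sigma\langle\xi,\gamma'(q)\rangle)\,\mathbf 1_{\{\sigma\|\xi\|<\delta\}}\big].$$

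Applying (2) to the arc from $\gamma(q_1)$ to $\gamma(q_2)$ gives

$$|\mathcal F_\sigma(q_2)-\mathcal F_\sigma(q_1)|\le\ell\,\mathbb P(\sigma\|\xi\|\ge\delta).\tag{10}$$

The right side decays faster than every power of $\sigma$.

*Step 3: induction on derivatives.* For $a,b\ge1$ put $g_{a,b}=\langle\gamma^{(a)},\gamma^{(b)}\rangle$, so that $g_{a,b}'=g_{a+1,b}+g_{a,b+1}$. We prove the following for every $j\ge1$:

$$g_{a,b}\text{ is constant if }a+b\le2j,\qquad g_{a,b}=0\text{ if }a+b\text{ is odd and at most }2j+1 .$$

For $j=1$ this follows from $\|\gamma'\|=1$. Assume it for $j$, and put $g=g_{2j+1,1}$. Differentiating the entries with $a+b=2j+1$ shows that $g_{a,b}=(-1)^{b-1}g$ when $a+b=2j+2$. Differentiating again,

$$g_{a+1,b}+g_{a,b+1}=(-1)^{b-1}g'\qquad(a+b=2j+2).\tag{11}$$

The alternating sum of these $2j+1$ equations is $2g_{2j+2,1}=(2j+1)g'$.

The Taylor series of $x_q$ is $\sum_ag_{a,1}(q)t^a/a!$. It has no even terms of degree at most $2j$. The same is therefore true of $\tau_q$, whose coefficient of degree $2j+2$ is $-g_{2j+2,1}(q)/(2j+2)!$. Odd terms have zero expectation, so

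$$\mathcal F_\sigma(q)=-c_j\,\sigma^{2j+2}v(q)^{j+1}g'(q)+O(\sigma^{2j+3}),\qquad c_j>0 .$$

By (10), $v^{j+1}g'$ is constant. The derivative of a periodic function vanishes somewhere, so $g'=0$. Then $g_{2j+2,1}=0$, and (11) shows that all entries with $a+b=2j+3$ vanish. This completes the induction.

*Step 4: the orbit.* Let $r$ be maximal such that $\gamma',\dots,\gamma^{(r)}$ are linearly independent. All their inner products are constant. Hence $r$ does not depend on $s$, and $\gamma^{(r+1)}$ is a linear combination of these vectors with constant coefficients.

Solving this linear equation gives $\gamma^{(a)}(s)=e^{s\Omega}\gamma^{(a)}(0)$ for $1\le a\le r$, where $\Omega$ acts on the span of these vectors. Extend $\Omega$ by zero on the orthogonal complement. Since $e^{s\Omega}$ preserves inner products, $\Omega$ is skew-symmetric. Finally, $\gamma(s+t)-e^{t\Omega}\gamma(s)$ does not depend on $s$, and its average over $s$ is zero. Hence $\gamma(t)=e^{t\Omega}\gamma(0)$. ∎

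Diagonalizing $\Omega$ shows what the curves in (ii) are. Up to isometry, each consists of all translates of a single trigonometric polynomial in $L^2(\mathbb R/\mathbb Z)$.

## 4 Stability

The preceding results concern exact optimality. To measure approximate optimality on an interval $[a,b]$ with $0<a<b$, define the regret

$$\mathcal R(\Psi)=\sup_{\sigma\in[a,b]}\big(\operatorname{Wass}(\mathbb P_r,\mathbb P_\sigma)-J_\sigma(\Psi)\big).$$

**Theorem 5 (Approximate transfer).** *(i) If no transferable regularizer exists, the infimum of $\mathcal R$ over 1-Lipschitz functions is positive.*

*(ii) Let $\kappa>0$, and suppose that $\mathbb E e^{t(f(X)-\mathbb Ef(X))}\le e^{\kappa^2t^2/2}$ for all real $t$ and all 1-Lipschitz $f$. Then there is a closed set $K$ with $\mathbb P_r(K)\ge1/2$ such that*

$$\mathcal R(d_K)\le\kappa\Big(5+\sqrt{2\log\lceil b\,\mathbb E\|\xi\|/\kappa\rceil}\Big).$$

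Appendix A gives the proof, which uses standard compactness and concentration arguments.

Consider denoising Gaussian images with covariance at most $I$, for fixed $a,b$. The bound in (ii) is $O(\sqrt{\log N})$, whereas the Wasserstein distance is of order $\sqrt N$. So the gap in (i) can be relatively small in high dimension. The set $K$ is built from critics trained at many levels, and (ii) makes no claim about a critic trained at only one.

## 5 Examples

### 5.1 Group orbits

The simplest examples come from symmetry, as for geometrically uniform codes [6].

**Proposition 1.** *Let $A$ be injective, and let $\mathcal G$ be a compact group of orthogonal maps commuting with $A^*A$. If $\mathbb P_r$ is the invariant probability measure on an orbit $\mathcal M$ of $\mathcal G$, then (2) holds at every level.*

*Proof.* The measure $\mathbb P_\sigma$ is $\mathcal G$-invariant, and $P_{\mathcal M}$ is equivariant almost everywhere. So the left side of (2) is an invariant probability measure on the orbit, and there is only one. ∎

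An example is the set of cyclic shifts of one image, observed through an invertible periodic blur.

### 5.2 Manifolds that are not orbits

Theorem 4 might suggest that every example is an orbit. This is false. A hypersurface of the unit sphere is *isoparametric* if its principal curvatures are constant. There are compact connected isoparametric hypersurfaces that are not orbits of any group of isometries, already in $S^{15}\subset\mathbb R^{16}$ [5, 15].

**Proposition 2.** *For denoising, the uniform measure on a compact connected isoparametric hypersurface $\mathcal M\subset S^{N-1}$ satisfies (2) at every level.*

*Proof.* We use Münzner's structure theorem ([14], [2, Chapter 3]). It provides an integer $k\ge1$ and a function $s:S^{N-1}\to[0,\pi/k]$, the geodesic distance to a submanifold, with the following properties.

- We have $\mathcal M=\{s=s_0\}$ for some $s_0\in(0,\pi/k)$.
- Normal geodesics from $\mathcal M$ give coordinates $(q,s)\in\mathcal M\times(0,\pi/k)$ on a set of full measure.
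- The function $f=\cos(ks)$ is smooth, with $\|\nabla f\|^2=k^2(1-f^2)$, and $\Delta f$ is an affine function of $f$.

The Jacobian of these coordinates depends only on $s$, because the principal curvatures are constant. Since $s$ is 1-Lipschitz, $q$ is a nearest point of $\mathcal M$ to every positive multiple of the point $(q,s)$.

Polynomials in $f$ of bounded degree form a finite-dimensional space invariant under the spherical Laplacian. This space is therefore spanned by spherical harmonics. By the Funk–Hecke formula, it is invariant under the integral operator with kernel $e^{c\langle\theta,x\rangle}$, for every $c$. By uniform approximation, this operator maps continuous functions of $s$ to functions of $s$.

Now $\mathbb P_r$ is a weak limit of measures whose densities are continuous functions of $s$. Hence $\int e^{c\langle\theta,x\rangle}d\mathbb P_r(x)$ depends on $\theta$ only through $s(\theta)$. The density of $\mathbb P_\sigma$ at $r\theta$ thus depends only on $r$ and $s(\theta)$, and the coordinate $q$ is uniform under $\mathbb P_\sigma$. ∎

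## 6 Conclusion

The optimal adversarial regularizer is independent of the noise level only under strong geometric conditions. For images with a density, a regularizer that stays optimal over a range of levels is the distance to the mean, and the clean measurements are isotropic. The projection assumption holds on an interval only if it holds at all levels, and it then confines the images to a sphere.

These statements concern the ideal critic, to which the distributional guarantees of [11] apply. They do not say how much reconstruction quality a trained network loses at a new noise level.

## 7 Extensions

Two questions remain open.

- *Intermediate dimensions.* By Theorem 3, a manifold of codimension two that admits one denoising regularizer for all small levels is a hypersurface of a sphere. We do not know whether it must be isoparametric. We also do not know whether every finite example is an orbit.
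- *Irregular data.* For a general singular distribution, Theorem 2 treats only $d_{\mathcal M}$. All transferable regularizers found here are distance functions to a subset of a sphere, possibly of radius zero. We do not know whether others exist for injective operators.

## Appendix

### A Proof of Theorem 5

(i) Suppose $\mathcal R(\Psi_k)\to0$, with $\Psi_k(0)=0$. A subsequence converges locally uniformly. By dominated convergence its limit is optimal on $[a,b]$, and so is transferable.

(ii) Put $n=\lceil b\,\mathbb E\|\xi\|/\kappa\rceil$. For $1\le i\le n$, let $\Psi_i$ be optimal at level $ib/n$, with $\mathbb E\Psi_i(X)=0$. Set $\Phi=\max_i\Psi_i$.

For every 1-Lipschitz $f$, the map $\sigma\mapsto J_\sigma(f)$ is Lipschitz with constant $\mathbb E\|\xi\|$. So is its supremum over $f$. Choosing the nearest grid level gives

$$\mathbb E\Phi(Y_\sigma)\ge\operatorname{Wass}(\mathbb P_r,\mathbb P_\sigma)-2\kappa\qquad(\sigma\le b).$$

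For $t>0$ we have $e^{t\mathbb E\Phi(X)}\le\sum_i\mathbb Ee^{t\Psi_i(X)}\le ne^{\kappa^2t^2/2}$. Optimizing over $t$ gives $\mathbb E\Phi(X)\le\kappa\sqrt{2\log n}$.

Let $r=\kappa\sqrt{2\log2}$ and $K=\{\Phi\le\mathbb E\Phi(X)+r\}$. Chernoff's bound for $\Phi$ gives $\mathbb P_r(K)\ge1/2$. The same bound for $-d_K$ then gives $\mathbb Ed_K(X)\le r$. Since $d_K\ge\Phi-\mathbb E\Phi(X)-r$, we obtain

$$\mathcal R(d_K)\le2\kappa+2r+\kappa\sqrt{2\log n},$$

and $2r<3\kappa$. ∎

### B Proof of Theorem 3(ii)

Let $\mathcal M=\{p_1,\dots,p_n\}$, with weights $w_i>0$, and put $u_i=\Psi(p_i)$. By (1) and continuity, the closed cells

$$C_i=\{y:\Psi(y)=u_i+\|y-p_i\|\}$$

cover $\mathbb R^N$. Their intersections are null sets because $N\ge2$. Hence $\mathbb P_\sigma(C_i)=w_i$ for small $\sigma$. Writing $T_{ij}=\mathbb P(p_i+\sigma\xi\in C_j)$, every index set $S$ satisfies

$$\sum_{i\in S,\ j\notin S}w_iT_{ij}=\sum_{i\in S,\ j\notin S}w_jT_{ji}.\tag{12}$$

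*The values $u_i$ are equal.* By the triangle inequality, $y\in C_j$ implies

$$\|y-p_i\|\ge r_{ij}:=\tfrac12\big(\|p_i-p_j\|+u_j-u_i\big).$$

Suppose the set $S$ of maximizers of $u$ is proper. Choose $i\in S$ and $j\notin S$ minimizing $r_{ij}$, and call the minimum $r$. For small $\varepsilon>0$, let $y$ lie on $[p_i,p_j]$ at distance $r+\varepsilon$ from $p_i$. Then $u_j+\|y-p_j\|=u_i+r-\varepsilon$.

For $l\in S$, minimality gives $\|p_l-p_j\|\ge\|p_i-p_j\|$, and so $u_l+\|y-p_l\|\ge u_i+r+\varepsilon$. A neighbourhood of $y$ therefore avoids all cells indexed by $S$. Thus the left side of (12) is at least $\exp(-(r^2+o(1))/(2\sigma^2))$.

The right side is at most $\exp(-(r'^2-o(1))/(2\sigma^2))$, where $r'$ is the minimum of $r_{ji}$ over $i\in S$ and $j\notin S$. Each such pair has $r_{ji}>r_{ij}$, so $r'>r$. This contradicts (12) as $\sigma\to0$. Hence $\Psi=d_{\mathcal M}+\mathrm{const}$, the $C_i$ are the Voronoi cells, and Theorem 2 applies.

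*The weights are equal.* Suppose the set $S$ of maximizers of $w$ is proper. Let $2r$ be the smallest distance $\|p_i-p_j\|$ with $i\in S$ and $j\notin S$. For a pair attaining it, the closed ball with diameter $[p_i,p_j]$ contains no other data point, since such a point would be closer than $2r$ to both.

Near the midpoint, $C_i$ and $C_j$ are therefore half-spaces. Both $T_{ij}$ and $T_{ji}$ are then asymptotic to $\mathbb P(\xi_1>r/\sigma)$ as $\sigma\to0$. For every other pair in (12), both are at most $\mathbb P(\xi_1>\|p_i-p_j\|/(2\sigma))$, which is of smaller order. So (12) gives $\sum(w_i-w_j)=0$, summed over the closest pairs. Every term is positive, which is a contradiction. ∎
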